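# Minimax estimation of mean reversion in the sub-fractional Vasicek model with an unknown moving level

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the model $dX_t=(\alpha+a(t)-\beta X_t)dt+d\zeta^H_t$, $0\le t\le T$, where $\zeta^H$ is a sub-fractional Brownian motion and $a$ is an unknown function of Sobolev smoothness $s$. We find the minimax rate for $\beta$ for every $H\in(0,1)$ and every $s>0$. For deterministic $a$, uniformly consistent estimation is possible if and only if $s\ge H$. For $s>H$ the rate is $T^{-2(s-H)/(4(s-H)+3)}$, and we obtain the exact asymptotic minimax error probability. If $a$ may react to the past of $X$, the threshold rises to $s=H+1$, and linear feedback is as harmful as arbitrary dependence on the noise.

**Keywords and phrases:** Sub-fractional Vasicek model; Hull–White model; mean reversion; nuisance function; minimax risk; feedback.

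**MSC 2020:** Primary 62M09, Secondary 60G22, 62C20.

## 1. Introduction

In the interest rate model of Vasicek [20], a process is pulled towards a constant level at a speed $\beta$. Likelihood estimation of this speed under fractional Brownian noise goes back to Kleptsyna and Le Breton [14]. An unknown constant level was included by Lohvinenko and Ralchenko [16], Tanaka et al. [19] and Chiba and Takabatake [3]. Prakasa Rao [18] studied the model driven by the sub-fractional Brownian motion (sub-fBm) of Bojdecki et al. [2]. His approach to the limit law of the estimator is to subtract the mean of the process, which leaves a sub-fractional Ornstein–Uhlenbeck process.

These methods need the form of the mean to be known. For instance, if the noise is Brownian and $\sin t$ is added to the drift, the maximum likelihood estimator of $\beta$ converges to $(\beta^{-1}+(1+\beta^2)^{-1})^{-1}$. In the extension of Hull and White [13], however, the level is an arbitrary function of time. Dehling et al. [4,5] treated periodic levels with finitely many unknown coefficients. Hall and Van Keilegom [11] estimated autoregressive parameters under a nonparametric trend in rescaled time, which is almost constant over the memory of the errors. Bernardi et al. [1] studied the reverse problem of recovering a Lipschitz function from Ornstein–Uhlenbeck noise.

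We ask whether mean reversion can be told apart from an unknown level that moves on the same time scale as the process. The model is
$$dX_t=(\alpha+a(t)-\beta X_t)\,dt+d\zeta^H_t,\qquad 0\le t\le T,$$
where $a$ has $s$ derivatives bounded in mean square. Put $\sigma=s-H$. Theorems 3.4 and 4.2 give the following orders for the minimax risk.

| Level | Risk of order 1 | Risk at the threshold | Risk above the threshold |
|---|---|---|---|
| deterministic | $s<H$ | $(\log T)^{-1}$ | $T^{-2\sigma/(4\sigma+3)}$ |
| linear feedback, or arbitrary random | $s<H+1$ | $(\log T)^{-1/2}$ | $T^{-(\sigma-1)/(2\sigma+1)}$ |

For deterministic levels, Theorem 3.5 gives the exact constant. Theorem 3.6 gives a lower confidence bound for $\beta$ that is valid without any smoothness and adapts to the smoothness that is present. To our knowledge these results are new even for Brownian noise, where one derivative gives the rate $T^{-1/5}$.

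The closest earlier result is that of Wang et al. [21] on variance estimation in regression with an unknown mean. We borrow from it the idea of imitating a change of variance by a random mean. Gaussian priors that concentrate on an ellipsoid come from Pinsker [17] and Ermakov [10]. The balance of worst-case bias and variance follows Donoho [7], and the criterion in Theorem 3.5 is due to Huber [12]. Theorem 3.6 is an instance of one-sided inference in the sense of Donoho [6], and it uses a penalized maximum as in Laurent and Massart [15].

Two further ingredients are needed here. Lemma 2.1 shows that the sine transform diagonalizes the sub-fractional model up to trace class errors, so the kernel of the fundamental martingale is never used. Section 4 constructs a smooth feedback rule that hides a change of $\beta$.

## 2. Sub-fractional Brownian motion

Fix $H\in(0,1)$ and write $\hat g(\lambda)=\int e^{-i\lambda t}g(t)dt$. A two-sided fractional Brownian motion $W^H$ satisfies
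$$E\Big(\int g\,dW^H\Big)^2=\int|\hat g|^2f\,d\lambda,\qquad f(\lambda)=c_H|\lambda|^{1-2H},\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}.$$
The sub-fBm is $\zeta_t=\zeta^H_t=(W^H_t+W^H_{-t})/\sqrt2$, $t\geq0$ (cf. [2,8]). It is $H$-self-similar, and it is a Brownian motion when $H=1/2$.

Let $\mathcal E$ be the space of real functions of bounded variation with compact support in $[0,\infty)$. Let $\mathcal E_T$ consist of those supported in $[0,T]$. Applying the formula above to the odd extension of $g\in\mathcal E$ gives
$$\|g\|_{\mathcal H}^2:=E\Big(\int g\,d\zeta\Big)^2=\int_0^\infty (Sg)^2d\mu,\qquad Sg(\lambda)=\int_0^\infty g(t)\sin\lambda t\,dt,\quad d\mu=4f\,d\lambda. \tag{2.1}$$
Let $\mathcal H$ and $\mathcal H_T$ be the completions of $\mathcal E$ and $\mathcal E_T$, and let $\Pi_T$ be the orthogonal projection onto $\mathcal H_T$. For a bounded function $w$, let $[w]$ be the self-adjoint operator on $\mathcal H$ with quadratic form $\int w\,(Sg)^2d\mu$. We write $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms. Adjoints are taken in $\mathcal H$.

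For $b>0$ define
$$V_bh(t)=\int_0^te^{-b(t-u)}h(u)du,\qquad A_bg(u)=\int_u^\infty e^{-b(t-u)}g(t)dt.$$
Then $\int g\,V_bh\,dt=\int (A_bg)h\,dt$. The operators $A_b$ commute with each other and preserve $\mathcal E_T$. The dilation $g\mapsto b^Hg(b\,\cdot)$ is unitary on $\mathcal H$, maps $\mathcal H_{bT}$ onto $\mathcal H_T$, and carries $A_1$ to $bA_b$.

**Lemma 2.1:** *The operator $A_b$ is bounded on $\mathcal H$, and the operators*
$$A_b^*A_b-[(\lambda^2+b^2)^{-1}]\qquad\text{and}\qquad A_b+A_b^*-2bA_b^*A_b$$
*are of trace class.*

**Proof:** By dilation we may take $b=1$. Let $g\in\mathcal E$, $v=A_1g$, and
$$F(z)=\int_0^\infty v(t)e^{izt}dt,\qquad F_0(z)=\frac{v(0)}{1-iz}.$$
Since $v'=v-g$ has bounded variation, $F=O(|z|^{-1})$ and $F-F_0=O(|z|^{-2})$ in the closed upper half-plane. On the real axis, $Sv=\operatorname{Im}F$ and $Sg=\operatorname{Im}F+\lambda\operatorname{Re}F$. Hence
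$$(Sv)^2-\frac{(Sg)^2}{1+\lambda^2}=-\operatorname{Re}\frac{\lambda F^2}{\lambda+i},\qquad 2\,Sg\,Sv-2(Sv)^2=\lambda\operatorname{Im}F^2 .$$

Integrate these identities against $\mu$, writing $F^2=F_0^2+(F^2-F_0^2)$ in the second. The function $\lambda\operatorname{Im}F_0^2=2v(0)^2\lambda^2(1+\lambda^2)^{-2}$ is $\mu$-integrable. The functions $z^{2-2H}F^2/(z+i)$ and $z^{2-2H}(F^2-F_0^2)$ are analytic in the first quadrant and are $O(|z|^{-1-2H})$ there. We may therefore turn the path of integration to the imaginary axis. With real constants $C_1,C_2,C_3$ depending only on $H$, the quadratic forms of the two operators become
$$C_1\int_0^\infty F(ip)^2\frac{p^{2-2H}}{1+p}dp,\qquad C_2v(0)^2+C_3\int_0^\infty (F-F_0)(ip)\,(F+F_0)(ip)\,p^{2-2H}dp. \tag{2.2}$$

Consider the linear functional
$$\ell_p(g)=\int_0^\infty e^{-pt}g(t)dt=\frac2\pi\int_0^\infty\frac{\lambda\,Sg(\lambda)}{\lambda^2+p^2}d\lambda .$$
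By the Cauchy–Schwarz inequality, its norm on $\mathcal H$ is at most $Cp^{H-1}$. We have $v(0)=\ell_1(g)$ and
$$F(ip)=\frac{\ell_p(g)-\ell_1(g)}{1-p}=\frac2\pi\int_0^\infty\frac{(1+p)\lambda\,Sg(\lambda)}{(\lambda^2+p^2)(\lambda^2+1)}d\lambda,\qquad (F-F_0)(ip)=\frac{\ell_p(g)}{1-p}-\frac{2\ell_1(g)}{1-p^2}.$$
As functionals of $g$, both $F(ip)$ and $F_0(ip)$ thus have norm $O(p^{H-1})$ for $p\le2$ and $O(p^{-1})$ for $p\ge2$. Their difference has norm $O(p^{H-2})$ for $p\ge2$.

The integrands in (2.2) are consequently forms of rank at most two, with trace norm $O(1)$ for $p\le2$ and $O(p^{-1-H})$ for $p\ge 2$. Both integrals converge in trace norm. The first also shows that $A_1$ is bounded. ∎

**Lemma 2.2:** *There is a bounded function $\vartheta\geq0$ with $\limsup_{x\to\infty}\vartheta(x)\le1/\pi$ such that, for bounded $w$,*
$$\|\Pi_T[w]\Pi_T\|_{HS}^2\le\operatorname{tr}\Pi_T[w^2]\Pi_T\le T\int_0^\infty w(\lambda)^2\vartheta(\lambda T)\,d\lambda. \tag{2.3}$$
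*Furthermore, for all $b,T>0$,*
$$\|bA_b\|_{op}\le C,\qquad\|bA_b\Pi_T\|_{HS}^2\le C(1+bT). \tag{2.4}$$

**Proof:** Put $\vartheta(x)=4f(x)\sup\{(Sg(x))^2:g\in\mathcal E_1,\ \|g\|_{\mathcal H}\le1\}$. Choose an orthonormal basis $(g_j)$ of $\mathcal H_T$ in $\mathcal E_T$. Dilation gives
$$4f(\lambda)\sum_j(Sg_j(\lambda))^2\le T\vartheta(\lambda T),$$
which yields the second inequality in (2.3). The first is Bessel's inequality in $L^2(\mu)$.

Let $\chi\in C_c^\infty(\mathbb R)$ be even and equal to 1 on $[-1,1]$. For $g\in\mathcal E_1$, Parseval's identity gives
$$Sg(x)=\int g(t)\chi(t)\sin xt\,dt=\frac1{2\pi}\int_0^\infty Sg(\nu)\,[\hat\chi(\nu-x)-\hat\chi(\nu+x)]\,d\nu .$$
Therefore
$$\vartheta(x)\le\frac1{4\pi^2}\int_0^\infty[\hat\chi(\nu-x)-\hat\chi(\nu+x)]^2(\nu/x)^{2H-1}d\nu .$$
The right side is continuous, is $O(x^{3-2H})$ at zero, and tends to $(2\pi)^{-1}\int\chi^2$ at infinity. Since $\int\chi^2$ can be arbitrarily close to 2, the function $\vartheta$ has the stated properties.

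For $b=1$, (2.4) follows from Lemma 2.1 and from (2.3) with $w^2=(1+\lambda^2)^{-1}$. The general case follows by dilation. ∎

We say that a centered continuous Gaussian process $Z$ on $[0,T]$, with $Z_0=0$, has *covariance $1+\Gamma$* if
$$E\Big(\int g\,dZ\Big)^2=\langle(1+\Gamma)g,g\rangle_{\mathcal H},\qquad g\in\mathcal E_T.$$
Here $\Gamma$ acts on $\mathcal H_T$. An operator on $\mathcal H$ used in this role is understood to be compressed to $\mathcal H_T$. Let $\mathrm{TV}(P_0,P_1)=\sup_B|P_0(B)-P_1(B)|$. The next lemma is standard.

**Lemma 2.3:** *Let $P_0,P_1$ be laws with covariances $1+\Gamma_0$ and $1+\Gamma_1$.*

*(i) If $\|\Gamma_i\|_{op}\le1/2$, then $\mathrm{TV}(P_0,P_1)\le C\|\Gamma_0-\Gamma_1\|_{HS}$.*

*(ii) If $\|\Gamma_i\|_{op}\to0$ and $\limsup\|\Gamma_0-\Gamma_1\|_{HS}^2\le2\tau^2$, then $\limsup\mathrm{TV}(P_0,P_1)\le1-2\Phi(-\tau/2)$, where $\Phi$ is the standard normal distribution function.*

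**Proof:** Let $\epsilon_j$ be the eigenvalues of $(1+\Gamma_0)^{-1/2}(\Gamma_1-\Gamma_0)(1+\Gamma_0)^{-1/2}$. In the corresponding coordinates the laws are $\bigotimes N(0,1)$ and $\bigotimes N(0,1+\epsilon_j)$, with $1+\epsilon_j\in[1/3,3]$. Their Kullback–Leibler divergence is at most $C\sum\epsilon_j^2$, so Pinsker's inequality gives (i).

For (ii), pass to a subsequence along which $\sum\epsilon_j^2\to2\tau_1^2\le2\tau^2$. The log-likelihood ratio is
$$\frac12\sum_j\Big(\frac{\epsilon_j}{1+\epsilon_j}z_j^2-\log(1+\epsilon_j)\Big).$$
Since $\max|\epsilon_j|\to0$, it converges in law under $P_0$ to $N(-\tau_1^2/2,\tau_1^2)$. Hence $1-\mathrm{TV}=E_0\min(1,dP_1/dP_0)\to2\Phi(-\tau_1/2)$. ∎

## 3. Sub-fractional Vasicek model with a moving level

We observe the path of
$$dX_t=(\alpha+a(t)-\beta X_t)\,dt+d\zeta_t,\qquad X_0=0,\quad0\le t\le T. \tag{3.1}$$
The index $H$ is known. The unknowns are $\beta\in\Theta=[b_0,b_1]$, with $0<b_0<b_1$, the constant $\alpha\in[-\bar\alpha,\bar\alpha]$, and the function $a$. An initial value $x_0$ is accommodated by replacing $X$ with $X-x_0$ and $\alpha$ with $\alpha-\beta x_0$.

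Fix $s>0$ and $L>0$, and put $\sigma=s-H$. Let
$$\|a\|_s^2=\frac1{2\pi}\int(1+\lambda^2)^s|\hat a(\lambda)|^2d\lambda .$$
For a function on $[0,T]$, let $\|a\|_{s,T}$ be the least norm of an extension to $\mathbb R$. We denote by $\mathcal D$ the class of models (3.1) in which $a$ is deterministic and
$$\|a\|_{s,T}^2\le L^2T.$$
For integer $s$, any function that is bounded together with its first $s$ derivatives satisfies this condition for some $L$ and all $T\geq1$.

For a class $\mathcal C$ of models, define
$$R_T(\mathcal C)=\inf_{\hat\beta}\sup_{\mathcal C}E|\hat\beta-\beta|,\qquad p_T(\delta;\mathcal C)=\inf_{\hat\beta}\sup_{\mathcal C}\max\{P(\hat\beta\ge\beta+\delta),P(\hat\beta\le\beta-\delta)\}.$$
Throughout, $T$ is large, and $c,C$ are positive constants that do not depend on $T$, on the tuning parameters $\Lambda,\Delta,\epsilon$, or on the member of the class.

### Construction of the estimator

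Choose a real nonzero $\psi\in C_c^\infty(\mathbb R)$ whose Fourier transform vanishes at the origin to order $q\ge s+2$. Put
$$U(x)=\frac{|\hat\psi(x)|^2f(x)}{x^2},\qquad\omega(x)=\frac{|\hat\psi(x)|^2}{|x|^{2s+2}}=\frac{U(x)}{c_H|x|^{2\sigma+1}} .$$
For a frequency $1\le\Lambda\le T$, let $I=[\Lambda\sqrt T,\Lambda(T-\sqrt T)]$ and $n=|I|\sim\Lambda T$. Write $\|\cdot\|$ for the norm of $L^2(I)$. Define
$$Y(t)=\Lambda^H\int\psi(t-u)X_{u/\Lambda}\,du,\qquad Q_\Lambda=\frac{\|Y\|^2}n,\qquad m_\Lambda(\beta)=\int_{\mathbb R}\frac{x^2U(x)}{x^2+\beta^2/\Lambda^2}dx .$$
Differentiation shows that, uniformly on $\Theta$,
$$m_\Lambda\le C,\qquad -m_\Lambda'\ge c\Lambda^{-2},\qquad -\Lambda^2m_\Lambda'(\beta)\to2\beta\int Ux^{-2}dx\quad(\Lambda\to\infty). \tag{3.2}$$
Let $\hat\beta_\Lambda$ be the point of $\Theta$ at which $m_\Lambda$ is closest to $Q_\Lambda$. It is a nonincreasing function of $Q_\Lambda$. By (3.2), it is $C\Lambda^2$-Lipschitz both in $Q_\Lambda$ and in $\sqrt{Q_\Lambda}$.

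By linearity, $Y=N+h$. Here $N$ is the centered Gaussian process obtained when $\alpha=0$ and $a=0$, and $h$ is the contribution of $\alpha+a$.

**Lemma 3.1:** *(i) The covariance operator $\Sigma$ of $N$ on $L^2(I)$ satisfies*
$$\|\Sigma\|_{op}\le C,\qquad|\operatorname{tr}\Sigma-nm_\Lambda(\beta)|\le C,\qquad\|\Sigma\|_{HS}^2\le Cn .$$
*If $\Lambda\to\infty$, then $\|\Sigma\|_{HS}^2/n\to2\pi\int U^2$ uniformly in $\beta$.*

*(ii) We have*
$$\|h\|\le(\Lambda T)^{1/2}\Lambda^{-1-\sigma}d_\Lambda^{1/2}+CT^{-2}(1+\|a\|_{s,T}),$$
*where $0\le d_\Lambda\le(\sup\omega)\|a\|_{s,T}^2/T$ and $\sum_{j\ge0}d_{2^j}\le C\|a\|_{s,T}^2/T$.*

**Proof:** (i) Put $b=\beta/\Lambda$, $e_b(t)=e^{-bt}1_{\{t>0\}}$ and $\varphi=\psi*e_b$. By self-similarity we may write $N(t)=\int_0^\infty\varphi(t-u)d\zeta_u$. Let
$$\tilde N(t)=\int_0^\infty[\varphi(t-u)-\varphi(t+u)]\,d\zeta_u .$$
For $t\in I$, the difference $N(t)-\tilde N(t)$ is a bounded multiple of $e^{-bt}\int_0^\infty e^{-bu}d\zeta_u$. Its standard deviation is at most $C\Lambda^He^{-b_0\sqrt T}$, which is smaller than any power of $T$. It therefore suffices to treat $\tilde N$.

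The integrand of $\tilde N$ is odd in $u$, so the spectral formula for $W^H$ gives
$$E\tilde N(t)\tilde N(t')=R(t-t')-R^\#(t+t'),\qquad R(t)=\int e^{ixt}|\hat\varphi|^2f\,dx,\quad R^\#(t)=\int e^{ixt}\hat\varphi^2f\,dx .$$
The function $\hat\varphi^2f=\hat\psi^2f/(b+ix)^2$ has two integrable derivatives, uniformly in $b\in(0,b_1]$. Hence $|R^\#(t)|\le Ct^{-2}$, and the kernel $R^\#(t+t')$ contributes $O(1)$ to the trace and to the Hilbert–Schmidt norm.

We have $|\hat\varphi|^2f\le U$, and $|\hat\varphi|^2f\to U$ in $L^2$ as $b\to0$. The kernel $R(t-t')$ thus has operator norm at most $2\pi\sup U$. Its trace is $nm_\Lambda(\beta)$, and its squared Hilbert–Schmidt norm is $\int(n-|t|)_+R(t)^2dt$. Plancherel's identity completes the proof of (i).

(ii) Let $\tilde a$ be the extension of least norm and let $G=e_\beta*\tilde a$. The contribution of the level to $X_t$ is
$$\alpha/\beta+G(t)-e^{-\beta t}(\alpha/\beta+G(0)).$$
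The filter $\psi$ annihilates the constant. Since $|G(0)|\le C\|a\|_{s,T}$, the exponential term gives the stated remainder. The term $G$ contributes a function with squared norm at most
$$\frac{\Lambda^{2H+1}}{2\pi}\int\frac{|\hat\psi(\lambda/\Lambda)|^2}{\lambda^2}|\hat{\tilde a}|^2d\lambda=\Lambda T\,\Lambda^{-2-2\sigma}d_\Lambda,\qquad d_\Lambda:=\frac1{2\pi T}\int\omega(\lambda/\Lambda)|\lambda|^{2s}|\hat{\tilde a}|^2d\lambda .$$
Finally, $\omega(x)\le C\min(x^2,x^{-2})$, so $\sum_j\omega(2^{-j}\lambda)\le C$. ∎

**Lemma 3.2:** *There is $C_0=C_0(H,\Theta,\psi)$ such that, for every deterministic integrable level and every $y\ge1$, with probability at least $1-4e^{-y}$,*
$$-C_0\Lambda^{3/2}\sqrt{y/T}-C_0\Lambda^2\|h\|^2/n\ \le\ \hat\beta_\Lambda-\beta\ \le\ C_0\Lambda^{3/2}\sqrt{y/T}.$$

**Proof:** We have
$$n(Q_\Lambda-m_\Lambda(\beta))=(\|N\|^2-nm_\Lambda(\beta))+2\langle N,h\rangle+\|h\|^2. \tag{3.3}$$
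Lemma 1 of [15] gives
$$P\big(|\|N\|^2-\operatorname{tr}\Sigma|>2\|\Sigma\|_{HS}\sqrt y+2\|\Sigma\|_{op}\,y\big)\le2e^{-y}.$$
The variable $\langle N,h\rangle$ is centered Gaussian with variance at most $C\|h\|^2$. Hence $2|\langle N,h\rangle|\le\|h\|^2+Cy$ outside an event of probability $2e^{-y}$. If $y\le n$, it follows that, with the stated probability,
$$-C\sqrt{y/n}\le Q_\Lambda-m_\Lambda(\beta)\le C\sqrt{y/n}+2\|h\|^2/n .$$
Now use the monotonicity and the Lipschitz property of $\hat\beta_\Lambda$. If $y>n$, the assertion follows from $|\hat\beta_\Lambda-\beta|\le b_1$. ∎

### A least favourable level

In all lower bounds, $P_0$ is the law of (3.1) with $\beta=b_0$, $\alpha=0$ and $a=0$. The law $P_1$ is a mixture of models with $\beta=b_0+\Delta\in\Theta$ and $\alpha=0$. Suppose that the mixing distribution gives mass $\pi_T$ to models outside $\mathcal C$. Considering the event $\{\hat\beta\ge b_0+\Delta/2\}$, we get
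$$2p_T(\Delta/2;\mathcal C)\ge1-\mathrm{TV}(P_0,P_1)-\pi_T,\qquad R_T(\mathcal C)\ge\tfrac\Delta2\,p_T(\Delta/2;\mathcal C). \tag{3.4}$$

Put $D=(b_0+\Delta)^2-b_0^2$, $\sigma_+=\max(\sigma,0)$, and
$$w(\lambda)=\frac D{\lambda^2+b_0^2}\big(1-(\lambda/\Lambda)^{2\sigma_++3}\big)_+,\qquad\rho(x)=\min(x^{2\sigma_++1},x^{-2}).$$
In this section, $P_1$ is the mixture over the smooth random level
$$a(t)=\int_0^\Lambda\sqrt{w(\lambda)}\,\sin\lambda t\ \xi(d\lambda), \tag{3.5}$$
where $\xi$ is a Gaussian white noise with control measure $\mu$, independent of $\zeta$.

**Lemma 3.3:** *Under $P_i$, the process $Z_t=X_t+(b_0+\Delta)\int_0^tX_udu$ has covariance $1+\Gamma_i$, where $\|\Gamma_i\|_{op}\le C\Delta$ and*
$$\|\Gamma_0-\Gamma_1\|_{HS}\le C\Delta+D\Lambda^{-3/2}T^{1/2}\Big(\int_0^\infty\rho(x)^2\vartheta(\Lambda Tx)dx\Big)^{1/2}. \tag{3.6}$$
*The level (3.5) satisfies*
$$E\|a\|_{s,T}^2\le CTD\Big(1+\int_1^\Lambda\lambda^{2\sigma-1}d\lambda\Big). \tag{3.7}$$
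*If $\sigma>0$, $\Lambda\to\infty$ and $D\Lambda^{2\sigma}$ stays bounded, then*
$$\frac{\|a\|_{s,T}^2}T\le c_H\gamma D\Lambda^{2\sigma}+o_P(1),\qquad\gamma:=\frac{2\sigma+3}{\sigma(4\sigma+3)}. \tag{3.8}$$

**Proof:** Under $P_1$ we have $dZ=a\,dt+d\zeta$, so $\Gamma_1=[w]$. Under $P_0$ we have $\int g\,dZ=\int(g+\Delta Ag)\,d\zeta$ with $A=A_{b_0}$, so
$$\Gamma_0=\Delta(A+A^*)+\Delta^2A^*A.$$
By Lemma 2.1, this differs from $[D/(\lambda^2+b_0^2)]$ by an operator of trace norm at most $C\Delta$. Moreover,
$$0\le\frac D{\lambda^2+b_0^2}-w(\lambda)\le D\Lambda^{-2}\rho(\lambda/\Lambda).$$
Thus (3.6) follows from (2.3).

Take $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on $[0,1]$ and put $\chi_T(t)=\chi(t/T)$. Then $\chi_Ta$ extends $a|_{[0,T]}$, and
$$E\|\chi_Ta\|_s^2=\int\|\chi_T\sin(\lambda\,\cdot)\|_s^2\,w\,d\mu.$$
The Fourier transform of $\chi_Te^{\pm i\lambda\cdot}$ is $T\hat\chi(T(\cdot\mp\lambda))$. We also have
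$$1+(\lambda+z)^2\le(1+\lambda^2)(1+|z|)^2. \tag{3.9}$$
Consequently $\|\chi_T\sin(\lambda\,\cdot)\|_s^2\le CT(1+\lambda^2)^s$ for all $\lambda$, which gives (3.7). Uniformly in $\lambda\ge1$ the cross term between the two exponentials is negligible, and
$$\|\chi_T\sin(\lambda\,\cdot)\|_s^2\le\frac T2(1+\lambda^2)^s\Big(\int\chi^2+o(1)\Big).$$

For (3.8), the frequencies $\lambda\le1$ in (3.5) contribute an expected squared norm $O(TD)=o(T)$. Let $a_1$ be the remaining part of $a$. Since $2\int_0^1x^{2\sigma-1}(1-x^{2\sigma+3})dx=\gamma$, we have
$$E\|\chi_Ta_1\|_s^2/T\le c_H\gamma D\Lambda^{2\sigma}\int\chi^2+o(1).$$
The covariance operator of $\chi_Ta_1$ in the Sobolev space has norm at most
$$\sup_{\|g\|_{-s}\le1}\int_1^\Lambda|\widehat{g\chi_T}|^2w\,d\mu\le C\sup_{1\le\lambda\le\Lambda}\lambda^{2s}w(\lambda)f(\lambda)\le C.$$
Here we used that, by (3.9), multiplication by $\chi_T$ is bounded in the norm $\|\cdot\|_{-s}$ uniformly in $T\ge1$. Hence $\|\chi_Ta_1\|_s^2$ has variance $O(T)$. As $\int\chi^2$ may be arbitrarily close to 1, (3.8) follows. ∎

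The map $X\mapsto Z$ is invertible, so Lemma 2.3 applies to $\mathrm{TV}(P_0,P_1)$.

**Theorem 3.4:** *For every $H\in(0,1)$, as $T\to\infty$,*
$$R_T(\mathcal D)\asymp\begin{cases}1,&s<H,\\ (\log T)^{-1},&s=H,\\ T^{-2\sigma/(4\sigma+3)},&s>H.\end{cases}$$

**Proof:** Lemmas 3.1 and 3.2 give
$$E|\hat\beta_\Lambda-\beta|\le C(\Lambda^{3/2}T^{-1/2}+\Lambda^{-2\sigma}d_\Lambda).$$
For $\sigma>0$, take $\Lambda=T^{1/(4\sigma+3)}$. For $\sigma=0$, use
$$\bar\beta=\frac1J\sum_{j=1}^J\hat\beta_{2^j},\qquad J=\lfloor\tfrac14\log_2T\rfloor. \tag{3.10}$$
Its risk is at most $CT^{-1/8}+CJ^{-1}\sum_jd_{2^j}\le C/\log T$. For $\sigma<0$ the upper bound is trivial.

For the lower bound, let $c_*>0$ be small and choose
$$(\Lambda,\Delta)=(T,\,c_*),\qquad(T,\,c_*/\log T),\qquad(T^{1/(4\sigma+3)},\,c_*T^{-2\sigma/(4\sigma+3)})$$
in the three cases respectively. By (3.6) and Lemma 2.3(i), $\mathrm{TV}(P_0,P_1)\le Cc_*$. By (3.7) and Markov's inequality, $\pi_T\le Cc_*$. Now apply (3.4). ∎

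The next theorem determines the asymptotically shortest equal-tailed confidence interval of fixed length.

**Theorem 3.5:** *Let $s>H$ and $u>0$, and let $\gamma$ be as in (3.8). Then*
$$\lim_{T\to\infty}p_T\big(uT^{-2\sigma/(4\sigma+3)};\mathcal D\big)=\Phi(-\tau/2),$$
*where $\tau>0$ is given by*
$$\tau^2=\frac{\sigma\gamma}{3\pi}\Big(\frac{c_H\gamma}{L^2}\Big)^{3/(2\sigma)}(4b_0u)^{(4\sigma+3)/(2\sigma)}.$$

**Proof:** Put $\delta=uT^{-2\sigma/(4\sigma+3)}$ and $D_*=4b_0\delta$, and define $\Lambda_*$ by $c_H\gamma D_*\Lambda_*^{2\sigma}=L^2$. Direct calculation gives
$$\kappa:=\int_0^\infty\rho^2dx=\frac{2\sigma\gamma}3,\qquad2\int_0^\infty\frac{\rho}{x^2}dx-\gamma=2\kappa,\qquad\tau^2=\frac{\kappa TD_*^2}{2\pi\Lambda_*^3}. \tag{3.11}$$

*Lower bound.* Apply Lemma 3.3 with $\Delta=2\delta$ and $\Lambda=\theta\Lambda_*$, where $0<\theta<1$. Then $D\sim D_*$, and (3.8) gives $\pi_T\to0$. By (3.6), Lemma 2.2 and (3.11),
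$$\limsup\|\Gamma_0-\Gamma_1\|_{HS}^2\le2\theta^{-3}\tau^2 .$$
Lemma 2.3(ii) and (3.4) yield $\liminf p_T(\delta;\mathcal D)\ge\Phi(-\theta^{-3/2}\tau/2)$. Let $\theta\uparrow1$.

*Upper bound.* Take $\Lambda=\Lambda_*$ and put
$$B=L^2(\sup\omega)\Lambda^{-2-2\sigma}=c_H\gamma(\sup\omega)D_*\Lambda^{-2}.$$
By (3.11), $\sqrt n\,D_*\Lambda^{-2}\to\tau\sqrt{2\pi/\kappa}$. By Lemma 3.1(ii), $0\le\|h\|^2/n\le(1+o(1))B$. In particular, $\langle N,h\rangle$ has variance $O(\sqrt n)$.

Since $\|\Sigma\|_{op}/\|\Sigma\|_{HS}\to0$, Lyapunov's theorem applies to $\|N\|^2$. Hence, by (3.3), the variable
$$\Xi=Q_\Lambda-m_\Lambda(\beta)-\|h\|^2/n$$
satisfies $\sqrt n\,\Xi\to N(0,4\pi\int U^2)$ in law, uniformly over $\mathcal D$.

Let $\tilde\beta$ be the point of $\Theta$ at which $m_\Lambda$ is closest to $Q_\Lambda-B/2$. By (3.2), the events $\tilde\beta\ge\beta+\delta$ and $\tilde\beta\le\beta-\delta$ imply, respectively, that $-\Xi$ and $\Xi$ are at least
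$$\tfrac12D_*\Lambda^{-2}\Big(\int Ux^{-2}dx-c_H\gamma\sup\omega+o(1)\Big).$$
Thus
$$\limsup p_T(\delta;\mathcal D)\le\Phi\Big(-\frac\tau2\,z(U)\Big),\qquad z(U)=\frac{\int Ux^{-2}dx-\gamma\sup(U/|x|^{2\sigma+1})}{(2\kappa\int U^2dx)^{1/2}} .$$
For $U(x)=\rho(|x|)$, (3.11) gives $z(U)=1$.

It remains to approach this value by admissible filters. Choose even real functions $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $\phi^2f/x^2$ is bounded by $\rho(|x|)$ and converges to it pointwise. Then $z(\phi^2f/x^2)\to1$. For a fixed $\phi$, take $q\geq s+2$ even, and approximate the inverse Fourier transform of $\phi/x^q$ in the Schwartz space by even real functions $\psi_1\in C_c^\infty$. The filters $\psi=\psi_1^{(q)}$ are admissible, and for them $z(U)\to z(\phi^2f/x^2)$. ∎

A deterministic level can conceal mean reversion, but it cannot create the appearance of it. Fix $x>0$ and define
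$$\check\beta=\max_{0\le j\le\log_2T}\Big\{\hat\beta_{2^j}-C_0\,2^{3j/2}\sqrt{y_j/T}\Big\},\qquad y_j=x+2\log(j+2).$$
This estimator involves neither $s$ nor $L$.

**Theorem 3.6:** *For every deterministic integrable level there is an event of probability at least $1-3e^{-x}$ on which $\check\beta\le\beta$. On the same event, with constants that may depend on $x$:*

*(i) if $a=0$, then $\beta-\check\beta\le CT^{-1/2}$;*

*(ii) if $\|a\|_{s,T}^2\le L^2T$ for some $s\in(H,q-2]$, then*
$$\beta-\check\beta\le C\Big(\frac{\log\log T}T\Big)^{2\sigma/(4\sigma+3)}.$$

**Proof:** Since $\sum_j4e^{-y_j}\le3e^{-x}$, the bounds of Lemma 3.2 hold simultaneously for all pairs $(\Lambda,y)=(2^j,y_j)$ with the stated probability. The upper bounds give $\check\beta\le\beta$. In cases (i) and (ii), the lower bounds and Lemma 3.1(ii) give
$$\beta-\check\beta\le C\min_j\big(2^{3j/2}\sqrt{y_j/T}+2^{-2\sigma j}d_{2^j}\big).$$
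Take $j=0$ for (i), and $2^j\asymp(T/\log\log T)^{1/(4\sigma+3)}$ for (ii). ∎

## 4. Levels that react to the process

The target of an interest rate may itself be adjusted in response to past rates. Let $\mathcal F$ be the class of models (3.1) with
$$a(t)=a_0(t)+\int_0^tk(t-u)X_u\,du,\qquad E\|a\|_{s,T}^2\le L^2T,$$
where $a_0\in L^2(0,T)$ and the continuous kernel $k$ are deterministic and unknown. Let $\mathcal A$ be the class in which $a$ is any measurable process with $E\|a\|_{s,T}^2\le L^2T$, with no restriction on its joint law with $\zeta$. Then $\mathcal D\subset\mathcal F\subset\mathcal A$.

Write $A=A_{b_0}$ and $V=V_{b_0}$. The next lemma gives a causal filter that changes the coefficient of $A$, and hence the speed of mean reversion, while adding essentially only a smooth component to the covariance. The positivity of that coefficient is a linearized form of Bode's sensitivity integral (cf. [9]).

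**Lemma 4.1:** *Let $r\ge2$ be an integer. For all small $\epsilon>0$ there is a real polynomial $M(y)=1+\sum_{j=1}^r\theta_jy^j$ such that $|\theta_j|\le C\epsilon$, $\theta_1\ge c\epsilon$, and*
$$\|M(A)^*M(A)-1-\epsilon A^{*r}A^r\|_{HS}\le C\epsilon .$$

**Proof:** A symmetric polynomial in $x,y$ becomes a polynomial in $u$ under the substitution $xy=u$, $x+y=2b_0u$. The power sums $s_j=x^j+y^j$ satisfy
$$s_0=2,\qquad s_1=2b_0u,\qquad s_{j+1}=2b_0us_j-us_{j-1}.$$
So for $j\ge1$, $s_j$ has degree exactly $j$ and no constant term. Also $x^jy^l+x^ly^j=u^ls_{j-l}$ for $j\ge l$.

It follows that $(\theta_j)\mapsto M(x)M(y)-1$ defines a smooth map from $\mathbb R^r$ to $\operatorname{span}(u,\dots,u^r)$. Its differential at zero, $(\theta_j)\mapsto\sum\theta_js_j$, is invertible. By the inverse function theorem, the value $\epsilon u^r$ is attained at smooth $\theta_j(\epsilon)=O(\epsilon)$, and
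$$\sum_j\theta_j'(0)s_j=u^r.$$
Take $y=(b_0+i\lambda)^{-1}$ and $x=\bar y$, which satisfy $x+y=2b_0xy$, and integrate over $\lambda\in\mathbb R$. The integral of $s_1$ is $2\pi$, and that of $s_j$ vanishes for $j\ge2$. Hence
$$\theta_1'(0)=\frac1{2\pi}\int(b_0^2+\lambda^2)^{-r}d\lambda>0 .$$

By construction,
$$M(x)M(y)-1-\epsilon x^ry^r=(x+y-2b_0xy)\sum_{j,l}q_{jl}x^jy^l,$$
where the sum has a bounded number of terms and $q_{jl}=O(\epsilon)$. Replace each monomial $x^jy^l$ by $A^{*j}A^l$. The operator in the statement then equals
$$\sum_{j,l} q_{jl}A^{*j}(A^*+A-2b_0A^*A)A^l,$$
and Lemma 2.1 applies. ∎

**Theorem 4.2:** *For every $H\in(0,1)$, as $T\to\infty$,*
$$R_T(\mathcal F)\asymp R_T(\mathcal A)\asymp\begin{cases}1,&s<H+1,\\ (\log T)^{-1/2},&s=H+1,\\ T^{-(\sigma-1)/(2\sigma+1)},&s>H+1.\end{cases}$$

**Proof:** *Upper bound over $\mathcal A$.* The law of $N$ does not depend on the level, and Lemma 3.1(ii) holds path by path. By the triangle inequality,
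$$\big|\sqrt{Q_\Lambda}-\|N\|/\sqrt n\big|\le\|h\|/\sqrt n.$$
Thus $\hat\beta_\Lambda$ differs by at most $C\Lambda^2\|h\|/\sqrt n$ from the value it would have if $h=0$. Lemmas 3.1 and 3.2 give
$$E|\hat\beta_\Lambda-\beta|\le C\big(\Lambda^{3/2}T^{-1/2}+\Lambda^{1-\sigma}Ed_\Lambda^{1/2}\big).$$
For $\sigma>1$, take $\Lambda=T^{1/(2\sigma+1)}$. For $\sigma=1$, use the average (3.10) together with $J^{-1}\sum_{j\le J}Ed_{2^j}^{1/2}\le CJ^{-1/2}$. For $\sigma<1$ there is nothing to prove.

*The feedback rule.* We turn to the lower bound over $\mathcal F$. Fix an integer $r\ge s+2$, take $M$ from Lemma 4.1, and put $\Delta=\theta_1\asymp\epsilon$. Let
$$\eta(y)=y^r(1+r(1-y)).$$
Since $\eta(1)=1$ and $\eta'(1)=0$, we have $1-\eta(y)=(1-y)^2\eta_1(y)$ for a polynomial $\eta_1$. Define the convolution operator
$$K=-\sum_{j=2}^r\theta_jV^{j-1}\,\eta(\Lambda V_\Lambda).$$
Its kernel is continuous. Let $\zeta'$ be an independent copy of $\zeta$, and put
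$$X'_t=\int_0^te^{-b_0(t-u)}d\zeta'_u,\qquad a_0=\sqrt\epsilon\,V^{r-1}X'.$$
Let $P_1$ be the law of (3.1) with $\beta=b_0+\Delta$, $\alpha=0$ and $a=a_0+KX$. Conditionally on $\zeta'$, this is a linear feedback model.

*Distance between the laws.* Apply the invertible Volterra transformation
$$Z_t=X_t+\int_0^t\big((b_0+\Delta)X_u-(KX)(u)\big)du .$$
Under $P_1$ we have $dZ=a_0\,dt+d\zeta$, so $\Gamma_1=\epsilon A^{*r}A^r$. Under $P_0$,
$$\int g\,dZ=\int(M(A)-\Psi)g\;d\zeta,\qquad\Psi=\sum_{j=2}^r\theta_jA^j\big(1-\eta(\Lambda A_\Lambda)\big),$$
so $1+\Gamma_0=(M(A)-\Psi)^*(M(A)-\Psi)$. The resolvent identity $A(1-\Lambda A_\Lambda)=(1-b_0A)A_\Lambda$ gives
$$\Psi=\Lambda^{-2}\sum_{j=2}^r\theta_jA^{j-2}(1-b_0A)^2\,\eta_1(\Lambda A_\Lambda)\,(\Lambda A_\Lambda)^2 .$$
By (2.4), $\|\Psi\|_{op}\le C\epsilon$ and $\|\Psi\Pi_T\|_{HS}\le C\epsilon\Lambda^{-3/2}T^{1/2}$. In particular, $\|\Gamma_i\|_{op}\le C\epsilon$. Lemmas 4.1 and 2.3(i) now yield
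$$\mathrm{TV}(P_0,P_1)\le C\epsilon\,(1+\Lambda^{-3/2}T^{1/2}). \tag{4.1}$$

*Smoothness of the level.* Let $\tilde k(p)$ be the Laplace transform of the kernel of $K$, and put $y=(p+b_0)^{-1}$. For $\operatorname{Re}p\ge0$ and small $\epsilon$,
$$|\tilde k(p)|\le C\epsilon|y|\,|1+p/\Lambda|^{-r},\qquad|\Delta y-\tilde k(p)y|\le\tfrac12 .$$
Solving the linear equation for $X$ under $P_1$, we find that on $[0,T]$
$$a(t)=\int_0^Tk_1(t-u)\,d\zeta_u+\int_0^Tk_2(t-u)\,d\zeta'_u . \tag{4.2}$$
Here $k_1,k_2$ vanish on the negative half-line and have Laplace transforms
$$\tilde k_1=\frac{\tilde ky}{1+\Delta y-\tilde ky},\qquad\tilde k_2=\sqrt\epsilon\,y^r(1+\tilde k_1).$$
These rational functions have no poles in $\operatorname{Re}p\ge0$. Hence the kernels decay exponentially, and
$$|\hat k_1(\lambda)|\le C\epsilon(1+|\lambda|)^{-2}(1+|\lambda|/\Lambda)^{-r},\qquad|\hat k_2(\lambda)|\le C\sqrt\epsilon\,(1+|\lambda|)^{-r}.$$
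The representation of $\zeta$ through $W^H$, together with $|1-2H|<1$, gives
$$E\Big|\int_0^Te^{-i\lambda u}d\zeta_u\Big|^2\le C\int\frac{T^2f(\nu)\,d\nu}{1+T^2(\nu-\lambda)^2}\le CT(|\lambda|+1/T)^{1-2H}.$$
Use the right side of (4.2) as an extension of $a$ to $\mathbb R$. Taking its Fourier transform, we obtain
$$\frac{E\|a\|_{s,T}^2}T\le C\epsilon+C\epsilon^2\int_1^\infty\lambda^{2\sigma-3}(1+\lambda/\Lambda)^{-2r}d\lambda. \tag{4.3}$$
The integral is $O(1)$, $O(1+\log\Lambda)$ or $O(\Lambda^{2\sigma-2})$, according as $\sigma<1$, $\sigma=1$ or $\sigma>1$.

*Conclusion.* In these three cases choose, respectively,
$$(\Lambda,\epsilon)=(T,\,c_*),\qquad(T,\,c_*/\sqrt{\log T}),\qquad(T^{1/(2\sigma+1)},\,c_*T^{-(\sigma-1)/(2\sigma+1)}).$$
Then the right sides of (4.1) and (4.3) are at most $Cc_*$. By Markov's inequality,
$$\pi_T=P\big(E[\|a\|_{s,T}^2\mid\zeta']>L^2T\big)\le Cc_* .$$
For small $c_*$, (3.4) gives $R_T(\mathcal F)\ge c\epsilon$. Since $\mathcal F\subset\mathcal A$, the theorem follows. ∎

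**Remarks:** For Brownian noise and a level with one derivative, the minimax rate is $T^{-1/5}$ over deterministic levels, while no uniformly consistent estimator exists once linear feedback is allowed. With two derivatives the rates are $T^{-1/3}$ and $T^{-1/8}$ respectively. All results assume continuous observation and a known noise law. We have not determined the exact constant under feedback, nor whether the factor $\log\log T$ in Theorem 3.6 is necessary.
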